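\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\kappa^{O(1)}}

\title{Root Cause Analysis of Outliers in Sparse Graphs\\ with Arbitrary Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
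We trace a single outlier to its root cause in a linear structural equation model whose graph is unknown and may contain cycles and latent variables in any arrangement. Known shortlists can then contain half of the nodes on average, even at bounded degree. We show that sparsity is enough to keep the list short. With $p$ observed nodes, $E$ edges in total and slightly random node gains, there is a confidence set whose length, averaged over the location of the root cause, is at most $(2+\eps)(1+E/p)$. The factor $2$ is optimal. Polynomially many normal samples suffice. At bounded degree of the graph and of its confounding, so does a shift of order $\sqrt{\log p}$ noise standard deviations at most locations. We also obtain short lists for several root causes and for latent ones. The guarantees are statistical; no efficient algorithm is claimed.
\end{abstract}

\section{INTRODUCTION}
A patient with a rare disease provides one expression profile, and an outage of a cloud application has to be explained from its first measurements. Root cause analysis (RCA) must then work with many samples of normal behaviour, one anomalous sample, and no reliable causal graph. Moreover, much of the system is unmeasured: genes share regulators, and services share hosts.

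Existing guarantees are of two kinds. Methods that admit hidden confounding typically compare distributions and therefore need many anomalous samples \citep{Rothenhausler,Jaber,Varici,Caetano}, sometimes together with knowledge of the graph \citep{Rahman}. Methods for one or a few anomalous samples typically exclude confounding. This holds for \citet{Budhathoki}, who know the causal model, for \citet{Orchard}, who treat unknown polytrees, and for \citet{Li} and \citet{Guo}, who treat unknown acyclic graphs. One could try to learn the model first. \citet{Dai} characterize what can be learned about latent cyclic models from independent non-Gaussian noise. From second moments, however, the coefficients of a confounded model can be unidentifiable even when its graph is known \citep{Foygel}.

The closest work is that of \citet{SJ}, who multiply the outlier by the precision matrix of the normal data. In a linear cyclic model without latent variables, only the root cause and its parents remain extreme. With $p$ nodes and $E$ edges, this list has average length at most
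\[
D=1+E/p .
\]
With latent variables, their list also takes in the nodes linked to the root cause by chains of confounders, which they call zig-zag structures. Such chains can span a graph of bounded degree (Example~\ref{ex:chain}). This leaves open whether one outlier can localize its cause in a general sparse confounded system.

We answer this question. Whatever the arrangement of latent variables and cycles, a list of average length $(2+\eps)D$ is possible, where $E$ now counts the edges at latent nodes too (Theorem~\ref{thm:one}). The factor $2$ cannot be improved (Theorem~\ref{thm:lower}). For $k$ simultaneous root causes at random locations, a list of length $O(kD^2/\beta)$ misses about a fraction $\beta$ of them at most, and latent root causes are covered as well (Theorem~\ref{thm:many}). We identify neither the graph nor its coefficients. Instead, we show that normal data confine the total effects of each node to a subspace of average dimension about $2D$ (Theorem~\ref{thm:sub}).

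\section{NOTATION AND MODEL}
Let $Z=(X,L)\in\R^n$, where the first $p$ coordinates $X$ are observed. The normal and the anomalous regime are
\begin{equation}\label{eq:sem}
(I+T)Z=AZ+N,\qquad (I+T)\tilde Z=A\tilde Z+N'+\Delta .
\end{equation}
The matrix $A$ has zero diagonal, and its $E$ non-zero entries are the edges. There is no restriction on the graph; in particular, latent nodes may have parents and lie on cycles. The support $\cR$ of $\Delta$ is the set of root causes, and $N'$ is an independent copy of $N$.

The noise $N$ is centred with uncorrelated components. Its latent components have variance one, which fixes the scale of $L$. We assume $\mathbb E e^{\langle u,N\rangle}\le e^{\varsigma^2\Var\langle u,N\rangle/2}$ for all $u$ and a known constant $\varsigma\ge1$. Gaussian noise has $\varsigma=1$.

The matrix $T=\diag(t_1,\dots,t_p,0,\dots,0)$ expresses genericity in a quantitative way. Dividing equation $i$ by $1+t_i$ gives the latent model of \citet{SJ} on the same graph, so $t_i$ changes the \emph{gain} of node $i$. The graph, $A$ and the law of $N$ are fixed arbitrarily. Then $t$ is drawn once, uniformly from $[0,\tau]^p$, and is shared by all samples. This is a smoothed analysis in the sense of \citet{ST}. Probabilities include the draw of $t$, which is not observed. We assume no faithfulness. Example~\ref{ex:chain} shows that the randomness cannot be dropped.

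Let $\Gamma=(I+T-A)^{-1}$. The observed part $g_v\in\R^p$ of its $v$th column lists the \emph{total effects} of node $v$. Put $G=(g_1,\dots,g_p)$, and let $\Sigma=(\sigma_1,\dots,\sigma_p)$ be the covariance matrix of $X$ given $t$. We observe $m$ normal samples, with second moment matrix $\hat\Sigma=(\hat\sigma_1,\dots,\hat\sigma_p)$, and one outlier
\[
\tilde X=X'+\sum_{v\in\cR}\Delta_vg_v ,
\]
where $X'$ is a further normal sample. Given $t$, the samples are independent.

A model is \emph{$\kappa$-regular} if $n\le\kappa$, $1/\kappa\le\tau\le1$, and for all $t\in[0,\tau]^p$ the matrices $A$, $\operatorname{Cov}(N)$, $\Gamma$, $G^{-1}$ and $\Sigma^{-1}$ exist and have operator norm at most $\kappa$. One should think of $\kappa$ as any polynomial in $p$, which allows near collinearity, strong confounding and strong feedback. Our bounds on list length do not depend on $\kappa$.

As in \citet{SJ}, latent nodes can be absorbed into the noise. Since $G$ is invertible, so is $I-A_{LL}$, and block inversion gives
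\[
g_v=Gw_v,\qquad (w_1,\dots,w_n)=\bigl(I,\ A_{XL}(I-A_{LL})^{-1}\bigr).
\]
We write $O_v$ for the support of $w_v$. If $v\in\cR$, its elements are the \emph{observable root causes} belonging to $v$; for observed $v$ we have $O_v=\{v\}$. The projected noise $\sum_vw_vN_v$ has a covariance matrix $\Omega$, and $\Sigma=G\Omega G^T$. Let $\chi$ be the largest eigenvalue of its correlation matrix. If each projected noise term is correlated with at most $s$ others, then $\chi\le s+1$, however strong the correlations are.

Throughout, $\eps\in(0,1]$, $\kappa\ge10/\eps$ and $\gamma=\kappa^{-C_0}$, where $C_0$ is a sufficiently large constant depending only on $\varsigma$. Procedures may use $\kappa$ and $\eps$, but are not told $E$ or $n$. Distances are Euclidean for vectors and Frobenius for matrices, and $u\odot v=uv^T+vu^T$. Most proofs are in the appendix.

\section{ROOT CAUSE ANALYSIS VIA TANGENT DIRECTIONS OF THE COVARIANCE}
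\subsection{Subspaces of Total Effects}
From $\partial\Gamma/\partial t_j=-\Gamma e_je_j^T\Gamma$ we obtain
\begin{equation}\label{eq:der}
\frac{\partial\Sigma}{\partial t_j}=-\,g_j\odot\sigma_j .
\end{equation}
The vector $g_j$ is the direction of an outlier caused at $j$. By \eqref{eq:der}, it also yields a direction in which $\Sigma$ can move while remaining the covariance of a model with $E$ edges. These covariances form a set of dimension at most $p+E$ in a space of dimension $p(p+1)/2$. Suppose for a moment that this set has a known tangent space $\cT$ at $\Sigma$. Then $g_j$ lies in $\{u:u\odot\sigma_j\in\cT\}$, and the next lemma shows that these subspaces are small on average.

\begin{lemma}[Symmetrization loses at most half]\label{lem:count}
Let $\cT$ be a subspace of the symmetric $p\times p$ matrices, and let $Y=(y_1,\dots,y_p)$ satisfy $\|Y\|,\|Y^{-1}\|\le b$ with $3p^2b^3\gamma<1$. Suppose that $U_1,\dots,U_p$ are subspaces with $\dist(u\odot y_j,\cT)\le\gamma\|u\|$ for all $u\in U_j$. Then $\sum_j\dim U_j\le2\dim\cT$.
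\end{lemma}
\begin{proof}
The space $\mathcal K=\{W:YWe_j\in U_j\text{ for all }j\}$ has dimension $\sum_j\dim U_j$. It is invariant under right multiplication by $\Lambda=\diag(1,2,\dots,p)$. Put $\cT'=Y^{-1}\cT Y^{-T}$ and $\gamma'=\sqrt p\,b^3\gamma$. Since $Y(W+W^T)Y^T=\sum_j(YWe_j)\odot y_j$, every $W\in\mathcal K$ satisfies
\[
\dist(W+W^T,\cT')\le\gamma'\|W\|_F .
\]
If $\dim\mathcal K>2\dim\cT$, there is $W\in\mathcal K$ with $\|W\|_F=1$ for which both $F_1=W+W^T$ and $F_2=W\Lambda+\Lambda W^T$ are orthogonal to $\cT'$. Then $\|F_1\|_F\le\gamma'$ and $\|F_2\|_F\le p\gamma'$. The matrix $F_2-\Lambda F_1$ has entries $(j-i)W_{ij}$, so the off-diagonal part of $W$ has norm at most $2p\gamma'$. The diagonal part is half that of $F_1$. Hence $1\le3p\gamma'$, a contradiction.
\end{proof}

The tangent space need not exist, and $\Sigma$ is only estimated. Section~\ref{sec:constr} supplies a substitute that is stable under estimation error. The outcome is:

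\begin{tcolorbox}[colback=black!5,colframe=black,boxrule=0.2mm]
Normal data assign to every observed node a subspace, small on average, into which any outlier caused at that node must point.
\end{tcolorbox}

\begin{theorem}[Subspaces of total effects]\label{thm:sub}
Let the model be $\kappa$-regular and $m\ge\kappa^{100C_0/\eps}$. Algorithm~\ref{alg} constructs from $\hat\Sigma$ subspaces $U_1,\dots,U_p\subseteq\R^p$, of dimensions $\nu_1,\dots,\nu_p$, such that with probability at least $1-2\kappa^{-3}$,
\begin{equation}\label{eq:good}
\|\hat\Sigma-\Sigma\|_F\le\gamma,\qquad \max_{j\le p}\dist(g_j,U_j)\le\gamma,\qquad \frac1p\sum_{j=1}^p\nu_j\le(2+\eps)D .
\end{equation}
\end{theorem}

\subsection{One Root Cause}
Let $\Delta=\delta e_r$ with $r$ observed. We keep the nodes $j$ for which $\tilde X$ is compatible with $U_j$. As $g_1,\dots,g_p$ are linearly independent, $U_j$ contains at most $\nu_j$ of them. So node $j$ should be listed for only about $\nu_j$ of the $p$ possible root causes. To account for the noise at a level $\alpha\in(0,1)$, put
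\[
z_i=2\varsigma\Bigl(\sqrt{\nu_i}+\sqrt{2\log(2p/\alpha)}\Bigr).
\]

\begin{theorem}[Shortlist under arbitrary confounding]\label{thm:one}
Under the assumptions of Theorem~\ref{thm:sub}, there are numbers $\ell_1,\dots,\ell_p\ge0$, determined by the model, $t$ and the normal samples, with
\[
\frac1p\sum_{r=1}^p\ell_r\le(2+2\eps)\Bigl(1+\frac Ep\Bigr)
\]
and the following property. For every $r\le p$, with probability at least $1-\alpha-\kappa^{-2}$, the output $\hat\cR$ of Algorithm~\ref{alg} satisfies, simultaneously for all $\delta\in\R$:
\begin{enumerate}
\item[(i)] $r\in\hat\cR$;
\item[(ii)] if $|\delta|\ge16\,z_r\sqrt{\chi\,\Omega_{rr}/\eps}$, then $|\hat\cR|\le\ell_r$.
\end{enumerate}
\end{theorem}

Coverage holds at every location and every strength. Since $\delta$ may depend on the noise, it extends to any change of the mechanism at $r$. By \eqref{eq:good}, all but a fraction $\beta$ of the nodes have $\nu_r\le3D/\beta$. For these nodes, (ii) asks for a shift of order $\sqrt{\chi(D/\beta+\log(2p/\alpha))/\eps}$ noise standard deviations, independently of $\kappa$. For $\alpha=\kappa^{-2}$ and strong shifts, the expected length averaged over $r$ is at most $(2+3\eps)D$.

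\begin{example}[A confounded chain]\label{ex:chain}
Let $L_1,\dots,L_p$ be independent standard Gaussians, let $X_0=L_0=0$, and
\[
(1+t_i)X_i=aX_{i-1}+L_i-aL_{i-1}.
\]
Here $D<4$ and $\chi\le3$. All observed nodes are joined by zig-zag structures, so the shortlist that \citet[Theorem 3.5]{SJ} assign to this graph contains $r,\dots,p$. Conditional independence with a regime indicator $F$ does no better, because $F\to X_r\leftarrow L_r\to X_{r+1}\leftarrow\cdots\to X_j$ is an inducing path.

Ranking by magnitude also fails. For $a=1+1/p$ and $t=0$ we have $\Sigma=I$, and a shift at $r$ moves $X_j$ by $\delta a^{j-r}$ for $j\ge r$. For large $\delta$, the root cause is the \emph{least} anomalous affected node, both before and after applying the precision matrix. This persists when $\tau$ is a small enough power of $1/p$. The model is then $\kappa$-regular with $\kappa$ polynomial in $p$, so Theorem~\ref{thm:one} reduces the average length from $(p+1)/2$ to $8+8\eps$.

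Finally, let $a=1$ and fix $t=0$. Permuting the labels $r,\dots,p$ then leaves the law of all data unchanged. Without random gains, any list with coverage $1-\alpha$ therefore has average expected length at least $(1-\alpha)(p+1)/2$.
\end{example}

Theorem~\ref{thm:one} doubles the bound $D$ known for models without latent variables. The doubling is necessary.

\begin{theorem}[The factor two is optimal]\label{thm:lower}
Let $c\ge2$ and $k\ge1$ be integers with $kc\le p$, let $E=kc(c+3)/2$ and $\alpha\in(0,1/2)$. For all large $\kappa$, the following holds for every $m$ and $\delta_0>0$. Suppose that a method covers a single observed root cause with probability at least $1-\alpha$, for all $\delta\ge\delta_0$, in every $\kappa$-regular Gaussian model with at most $E$ edges. Then for one such model and one $\delta\ge\delta_0$, its expected length averaged over $r\le kc$ is at least $(1-2\alpha)c$.
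\end{theorem}

For $kc=p$, the lower bound is $(1-2\alpha)(2D-5)$. Taking $k=1$ and $c\approx\sqrt p$ shows that averaging over $r$ is unavoidable too: a few nodes may need lists of order $\sqrt p$ while $D$ stays bounded.

\subsection{Several Root Causes and Latent Root Causes}
Now let $\cR$ be any non-empty set of observed or latent nodes. We call $v$ \emph{$h$-local} if $1\le|O_v|\le h$ and the non-zero entries of $w_v$ have modulus at least $1/\kappa$. Observed nodes are $1$-local. To exclude tuned cancellations, let $\Delta_v=\delta\zeta_v$ for $v\in\cR$. The $\zeta_v\in[-1,1]$ have densities bounded by $\kappa$, and are independent of each other and of everything else.

Up to noise, the outlier lies in the sum of the $U_j$ over $O=\bigcup_{v\in\cR}O_v$. Varying $\zeta_v$ moves it in direction $g_v$. We can therefore use the tangent argument a second time, now for the outlier.

\begin{theorem}[Shortlist for several root causes]\label{thm:many}
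Fix an integer $h\ge1$ and $M\ge4$. Under the assumptions of Theorem~\ref{thm:sub}, there are a procedure and a set $\cB$ of at most $15hDp/M$ observed nodes with the following property. The set $\cB$ is determined by the model, $t$ and the normal samples. If all nodes of $\cR$ are $h$-local and $\delta\ge\kappa^{C_0}$, then with probability at least $1-\kappa^{-2}$, the bounds \eqref{eq:good} hold and the output $\hat\cR$ satisfies:
\begin{enumerate}
\item[(i)] $O_v\subseteq\hat\cR$ for every $v\in\cR$ with $O_v\cap\cB=\emptyset$;
\item[(ii)] $|\hat\cR|\le3(7h)^hM^{h^2+h-1}\sum_{j\in O}\nu_j$.
\end{enumerate}
The procedure is not told the number of root causes.
\end{theorem}

For instance, let $\cR$ consist of $k$ uniformly random observed nodes, and take $h=1$ and $M=15D/\beta$ with $\beta\in(0,1)$. The expected fraction of missed root causes is at most $\beta+\kappa^{-2}$, and the expected length is $O(kD^2/\beta)$.

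\section{CONSTRUCTION WITH COVERAGE CONTROL}\label{sec:constr}
The covariances of models with $E$ edges lie on exponentially many algebraic varieties. These may be singular and may pass very close to each other, so we do not try to select the right one. We use only their covering numbers.

\begin{lemma}[Stable tangent field]\label{lem:tan}
Let $\cM_1,\dots,\cM_J\subseteq\R^d$ and $\eta,K>0$ with $JK\eta<1/e$. Suppose that $\cM_i$ is covered by at most $e^{H_i}$ balls of radius $\eta/d$. Then there is a Borel field of subspaces $\cT(x)\subseteq\R^d$ such that:
\begin{enumerate}
\item[(a)] If $\dist(x,\cM_i)\le\eta/d$, then
\[
\dim\cT(x)\le\frac{H_i+3}{\log(1/(JK\eta))-1}.
\]
\item[(b)] Let $c:[0,1]\to\R^d$ be $C^2$ with $\|c'\|,\|c''\|\le b$, where $b\ge1$, and let $\beta\in(0,1]$. For all $s$ outside a set of measure at most $\beta$,
\[
\dist\bigl(c'(s),\cT(x)\bigr)\le\frac{2b}{\sqrt{\beta K}}\qquad\text{whenever }\|x-c(s)\|\le\eta^2/d^3 .
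\]
\end{enumerate}
\end{lemma}

The proof builds a convex $1$-Lipschitz function whose Hessian near $\cM_i$ has few small eigenvalues. Such a function cannot be strongly curved along most of a given curve. So $c'$ must usually lie close to the eigenvectors with small eigenvalues.

Lemma~\ref{lem:tan} is a quantitative relative of the weak tangent fields and decomposability bundles of geometric measure theory \citep{ACP,AM,DPR,Bate}. Comparing the determinant and the trace of a transport map comes from the transport proof of the isoperimetric inequality \citep[see][]{Villani}, and \citet{Serre} tests positive tensor fields against Brenier potentials in a similar way. What we need here are polynomial bounds in high dimension, with the sharp constant in (a).

\begin{algorithm}[htbp]
\caption{Confounded RCA}\label{alg}
\begin{algorithmic}[1]
\Require Normal second moments $\hat\Sigma$, outlier $\tilde X$, parameters $\kappa,\eps,\alpha$.
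\State For each $i$, let $\cM_i$ be the set of all matrices $\Sigma$, for $t\in[0,\tau]^p$, of $\kappa$-regular models with $i$ edges.
\State $\cT\gets\cT(\hat\Sigma)$ from Lemma~\ref{lem:tan}, with minimal covers, $\eta=\gamma^{20/\eps}$ and $K=\gamma^{-5}$.
\For{$j=1$ to $p$}
\State $U_j\gets$ span of the right singular vectors of $u\mapsto P_{\cT^\perp}(u\odot\hat\sigma_j)$ with singular value at most $\gamma$.
\EndFor
\State If $\hat\Sigma$ is singular, return all nodes. Otherwise use the inner product with norm $\|x\|_*=\|\hat\Sigma^{-1/2}x\|$.
\State $\Pi_{ij}\gets$ orthogonal projector onto the orthogonal complement of $U_j$ in $U_i+U_j$.
\State \Return $\hat\cR=\{j:\ \|\Pi_{ij}\tilde X\|_*\le z_i+\sqrt\gamma\,(1+\|\tilde X\|_*)\text{ for all }i\}$.
\end{algorithmic}
\end{algorithm}

The last step discards $j$ when some other subspace explains significantly more of the outlier than $U_j$ does alone. Everything after line 2 is linear algebra. Line 2 involves a transport problem on exponentially many balls, and we know no efficient way to carry it out.

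\section{CONCLUSION AND LIMITATIONS}
In a sparse linear system, one outlier localizes its cause to a list of average length about $2(1+E/p)$, whatever the hidden confounding and feedback. In the worst case this is optimal up to lower-order terms. The long lists produced by chains of confounders are thus a limitation of the scores used so far: the data contain enough information to shorten them.

The result is theoretical, and we report no experiments. The procedure is not computationally efficient, and the polynomial bounding the normal sample size has a large degree. The length is optimal in the worst case, not for each graph. Without latent variables, the method of \citet{SJ} is preferable. Theorem~\ref{thm:many} needs polynomially strong shifts, and we do not claim that its dependence on $D$ and $h$ is optimal. Finally, linearity and the invariance of all other mechanisms are essential to the proofs.

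\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{DEFERRED PROOFS}
The exponent in $\poly$ depends only on $\varsigma$, and not on $C_0$ or $\eps$. For fixed $a>a'$, the inequality $\poly\gamma^a\le\gamma^{a'}$ therefore holds once $C_0$ is large. We use finitely many such inequalities.

\subsection{Proof of Lemma~\ref{lem:tan}}
We use the following theorem of \citet{Brenier} and \citet{McCann}; see \citet[Theorems 2.12 and 4.8]{Villani}. For non-empty bounded open sets $S,B\subseteq\R^d$, there is a convex function $\psi$ whose gradient maps the uniform law on $S$ to the uniform law on $B$. It satisfies $\det\nabla^2_{\rm ac}\psi=\vol B/\vol S$ almost everywhere on $S$. Here $\nabla^2_{\rm ac}\psi$ is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite matrix-valued measure.

\paragraph{A potential for one set.}
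Fix $i$. If $\cM_i$ is empty, put $\varphi_i=0$. Otherwise, let $S$ be the union of the open balls of radius $(1+3/d)\eta$ around the centres of the cover, and let $B$ be the unit ball. Since $(1+3/d)^d\le e^3$,
\begin{equation}\label{eq:MA}
\det\nabla^2_{\rm ac}\psi\ge e^{-H_i-3}\eta^{-d}\quad\text{almost everywhere on }S.
\end{equation}
Replace $\psi$ by the supremum of its affine minorants with slope in $B$. This leaves it unchanged on $S$ and makes it $1$-Lipschitz on $\R^d$.

Let $u_\rho$ be the uniform density on the centred ball of radius $\rho$. Its distributional gradient has total variation $d/\rho$. Put $\varphi_i=\psi*u_\eta*u_{\eta/d}$, which is convex and $1$-Lipschitz. The Hessian of $\psi*u_\eta$ is positive semidefinite and has trace $\sum_k\partial_k\psi*\partial_ku_\eta\le d/\eta$. Convolution with $u_{\eta/d}$ turns a function bounded by $1$ into a $(d^2/\eta)$-Lipschitz function. Hence $\varphi_i$ is $C^2$, and
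\begin{equation}\label{eq:reg}
\operatorname{tr}\nabla^2\varphi_i\le d/\eta,\qquad \|\nabla^2\varphi_i(x)-\nabla^2\varphi_i(y)\|\le d^3\eta^{-2}\|x-y\| .
\end{equation}

Let $\dist(x,\cM_i)\le\eta/d$. Then $x$ is within $2\eta/d$ of a centre, so the convolution at $x$ averages only over $S$. Thus $\nabla^2\varphi_i(x)$ dominates an average of matrices satisfying \eqref{eq:MA}. The function $\det^{1/d}$ is concave and monotone on positive semidefinite matrices, so $\nabla^2\varphi_i(x)$ obeys the same determinant bound. Together with \eqref{eq:reg}, this shows that the eigenvalues $\lambda_k$ of $\eta\nabla^2\varphi_i(x)$ satisfy
\begin{equation}\label{eq:eig}
\sum_{k=1}^d(\lambda_k-1-\log\lambda_k)\le H_i+3 .
\end{equation}

\paragraph{Part (a).}
Put $\varphi=J^{-1}\sum_i\varphi_i$, and let $\cT(x)$ be spanned by the eigenvectors of $\nabla^2\varphi(x)$ with eigenvalue below $K$. Since $\nabla^2\varphi\succeq\nabla^2\varphi_i/J$, at least $\dim\cT(x)$ of the $\lambda_k$ are below $JK\eta$. Each of them contributes at least $\log(1/(JK\eta))-1$ to \eqref{eq:eig}, and all terms are non-negative. This gives (a).

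\paragraph{Part (b).}
As $\|\nabla\varphi\|\le1$,
\[
\int_0^1c'^T\nabla^2\varphi(c)\,c'\,ds=\bigl[\langle\nabla\varphi(c),c'\rangle\bigr]_0^1-\int_0^1\langle\nabla\varphi(c),c''\rangle\,ds\le3b .
\]
The integrand on the left is non-negative, so it is at most $3b/\beta$ outside a set of measure at most $\beta$. For such $s$ and $\|x-c(s)\|\le\eta^2/d^3$, the Lipschitz bound in \eqref{eq:reg} gives
\[
K\dist(c'(s),\cT(x))^2\le c'(s)^T\nabla^2\varphi(x)\,c'(s)\le3b/\beta+b^2\le4b^2/\beta .
\]
This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:sub}}
Here $d=p(p+1)/2\le\kappa^2$, and there are $J\le\kappa^2$ possible edge counts.

\paragraph{Covering numbers.}
There are at most $\kappa^{2E+1}$ choices of $n$ and of a graph with $E$ edges. For a fixed graph, $\Sigma$ is the observed block of
\[
(I-A')^{-1}\diag(\omega_1,\dots,\omega_p,1,\dots,1)(I-A')^{-T},
\]
where $A'=(I+T)^{-1}A$ and $\omega_j=\Var(N_j)/(1+t_j)^2$. These are $p+E$ parameters in $[-\kappa,\kappa]$. For parameters arising from regular models, $(I-A')^{-1}=\Gamma(I+T)$ has norm at most $2\kappa$. By the resolvent identity, $\Sigma$ is $\poly$-Lipschitz on the set of these parameters. Dividing the parameter cube into cells of side $\eta/\poly$ yields
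\[
H_E+3\le(p+E)\log(\poly/\eta)\le(p+E)\log\frac1{\gamma\eta}.
\]

\paragraph{Dimension of $\cT$.}
We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\mathbb E\|X\|^4/m\le\poly/m$ and $m\ge\eta^{-5}$. By Markov's inequality, $\|\hat\Sigma-\Sigma\|_F\le\eta^2/d^3$ except with probability $\kappa^{-3}$. Assume this bound. Since $eJK\le\gamma^{-6}$, Lemma~\ref{lem:tan}(a) gives
\[
\dim\cT\le(p+E)\,\frac{20/\eps+1}{20/\eps-6}\le(1+\eps/2)(p+E).
\]
Lemma~\ref{lem:count}, with $Y=\hat\Sigma$ and $b=2\kappa^3$, now gives $\sum_j\nu_j\le(2+\eps)(p+E)$.

\paragraph{Containment.}
Fix $j$ and all gains except $t_j$, and let $c(s)$ be the covariance at $t_j=\tau s$. Its first two derivatives have norm at most $\poly$, and $c'=-\tau g_j\odot\sigma_j$ by \eqref{eq:der}. Apply Lemma~\ref{lem:tan}(b) with $\beta=\kappa^{-4}$ and take a union bound over $j$. Outside a further event of probability $\kappa^{-3}$, for all $j$,
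\[
\dist(g_j\odot\hat\sigma_j,\cT)\le\poly\gamma^{5/2}+2\kappa\eta^2\le\gamma^2 .
\]
By the definition of $U_j$, the left side is at least $\gamma\dist(g_j,U_j)$. This proves \eqref{eq:good}. \qed

\subsection{Proof of Theorem~\ref{thm:one}}
We first record an elementary inequality. If vectors $y_1,\dots,y_q$ have Gram matrix at least $\lambda I$, then for every subspace $U$,
\begin{equation}\label{eq:gram}
\sum_{i=1}^q\dist(y_i,U)^2\ge\lambda\,(q-\dim U).
\end{equation}
Indeed, the left side is $\|P_{U^\perp}Y\|_F^2$ for $Y=(y_1,\dots,y_q)$. The vectors $a$ with $Ya\perp U$ form a space of dimension at least $q-\dim U$, on which $\|P_{U^\perp}Ya\|^2\ge\lambda\|a\|^2$.

\paragraph{The numbers $\ell_r$.}
If \eqref{eq:good} fails, set all $\ell_r=0$. Otherwise condition on $t$ and the normal samples, and note that $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Write $\dist_*$ for the distance in $\|\cdot\|_*$, and put
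\[
y_r=\sqrt{\Omega_{rr}}\,g_r,\qquad \ell_r=\#\{j:\dist_*(y_r,U_j)^2\le\eps/(16\chi)\}.
\]
Since $G^T\Sigma^{-1}G=\Omega^{-1}$, the Gram matrix of the $y_r$ for $\|\cdot\|_*$ is at least half the inverse correlation matrix of the projected noise. It is thus at least $I/(2\chi)$. If $j$ is counted for $q$ values of $r$, then \eqref{eq:gram} gives $q-\nu_j\le q\eps/8$. Therefore
\[
\sum_r\ell_r\le\frac{\sum_j\nu_j}{1-\eps/8}\le(2+2\eps)(p+E).
\]

\paragraph{The noise.}
Suppose that $\mathbb Ee^{\langle u,\xi\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$, and that $P$ is an orthogonal projector of rank at most $\nu$. Then $\|P\xi\|\le s(\sqrt\nu+\sqrt{2x})$ with probability at least $1-e^{-x}$ \citep{HKZ}. This applies to $\xi=\hat\Sigma^{-1/2}X'$ with $s=2\varsigma$, and $\Pi_{ij}$ has rank at most $\nu_i$. So with probability at least $1-\alpha$,
\[
\|\Pi_{ir}X'\|_*\le z_i\ \text{ for all }i,\qquad \|\Pi_{rj}X'\|_*\le z_r\ \text{ for all }j .
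\]
Also $\mathbb E\|X'\|^2\le\kappa^4$, so $\|X'\|\le\kappa^4$ except with probability $\kappa^{-4}$. These events do not involve $\delta$. Together with \eqref{eq:good}, they hold with probability at least $1-\alpha-\kappa^{-2}$.

\paragraph{Part (i).}
Since $\|g_r\|\ge1/\kappa$, we have $|\delta|\le\kappa(\|\tilde X\|+\|X'\|)\le\poly(1+\|\tilde X\|_*)$. The projector $\Pi_{ir}$ vanishes on $U_r$, so $\|\Pi_{ir}g_r\|_*\le\poly\gamma$. Hence, for all $i$,
\[
\|\Pi_{ir}\tilde X\|_*\le z_i+\poly\gamma\,(1+\|\tilde X\|_*)\le z_i+\sqrt\gamma\,(1+\|\tilde X\|_*).
\]

\paragraph{Part (ii).}
Let $j\in\hat\cR$. We have
\[
\dist_*(g_r,U_j)\le\|\Pi_{rj}g_r\|_*+\dist_*(g_r,U_r+U_j)\le\|\Pi_{rj}g_r\|_*+\poly\gamma .
\]
The test with $i=r$, together with $\|\tilde X\|_*\le\poly(1+|\delta|)$ and $z_r\ge1$, yields
\[
|\delta|\dist_*(g_r,U_j)\le2z_r+\poly\sqrt\gamma\,(1+|\delta|)\le3z_r+\poly\sqrt\gamma\,|\delta| .
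\]
Multiply by $\sqrt{\Omega_{rr}}/|\delta|$, and use $\Omega_{rr}\le\kappa^5$ and $\eps/\chi\ge\kappa^{-2}$. Under the condition on $\delta$,
\[
\dist_*(y_r,U_j)\le\tfrac3{16}\sqrt{\eps/\chi}+\poly\sqrt\gamma\le\tfrac14\sqrt{\eps/\chi}.
\]
So $j$ is counted in $\ell_r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Split the first $kc$ nodes into blocks of size $c$, and leave the others isolated with unit noise variance. Each block is a directed cycle. The edge into node $i$ has weight $a_i>0$, and the product $P$ of the weights in a block is below $1$. The projected noise is Gaussian with an arbitrary block diagonal covariance $\Omega\succ0$.

If $\Omega\succ\omega I$ with $\omega>0$, we realize it with observed noise variances $\omega$ and $c$ latent sources per block, whose loadings are the Cholesky factor of $\Omega-\omega I$. A block then has at most $c+c(c+1)/2$ edges, so the graph has at most $E$. Write $\delta=\delta_1\zeta$ with $\zeta>0$ and a scale $\delta_1$ chosen below. The parameters $\vartheta=(a,\Omega,\zeta)$ range over an open set.

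\paragraph{Moving the root cause.}
First let $t=0$, and let $r\ne j$ lie in one block, indexed cyclically. The vector $\mu=\zeta g_r$ is positive on this block. It satisfies $\mu_i=a_i\mu_{i-1}$ for $i\ne r$, and $\mu_{r-1}=P\mu_r/a_r$. Keep the other weights and define
\[
a_r'=a_r/P,\qquad a_j'=Pa_j,\qquad \zeta'=(1-P)\mu_j,\qquad \Omega'=(I-A'_{XX})\Sigma(I-A'_{XX})^T .
\]
The product of the weights is still $P$, and $(I-A'_{XX})\mu=\zeta'e_j$. So $\vartheta'$ with root cause $j$ gives the same law of the data as $\vartheta$ with root cause $r$. The map $\vartheta\mapsto\vartheta'$ is a diffeomorphism, whose inverse exchanges the roles of $r$ and $j$.

Fix an absolutely continuous prior $\pi$ with compact support in the parameter set. Its images $\pi_{rj}$ under these maps are again absolutely continuous with compact support. Put $\pi_{rr}=\pi$.

\paragraph{Adding the gains.}
Gains $t$ have the same effect as replacing $a_i$ by $a_i/(1+t_i)$, $\Omega_{il}$ by $\Omega_{il}/((1+t_i)(1+t_l))$, and $\zeta$ by $\zeta/(1+t_v)$, where $v$ is the root cause. This linear map tends to the identity uniformly as $\tau\to0$. So for small $\tau$, it changes each of the finitely many priors by at most $\alpha/2$ in total variation. Fix such a $\tau$. By compactness, all models in the supports can be realized with one $\omega$ and are $\kappa$-regular for large $\kappa$. Neither choice depends on $m$ or $\delta_0$. Finally, choose $\delta_1$ so that $\delta\ge\delta_0$ on all supports.

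The laws of the data under $(\pi,r)$ and $(\pi_{rj},j)$ now differ by at most $\alpha$ in total variation. Under the second, $j$ is listed with probability at least $1-\alpha$. Under the first, each of the $c$ nodes in the block of $r$ is therefore listed with probability at least $1-2\alpha$. Sum over $j$, average over $r\le kc$, and choose $\vartheta$ in the support of $\pi$ at which this average is at least its mean under $\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}
If \eqref{eq:good} fails, set $\cB=\emptyset$. Otherwise condition on $t$ and the normal samples. Then $\sum_j\nu_j\le3pD$. Also $\nu_j\ge1$ for all $j$, because $\|g_j\|>\gamma$. Write $U_S=\sum_{j\in S}U_j$, $\nu(S)=\sum_{j\in S}\nu_j$ and $\theta=\gamma^{1/13}$.

\paragraph{Step 1: a subspace containing the effects of all root causes.}
For $1\le q\le p^2$, let $\cM_q$ consist of the vectors of norm at most $2$ that lie in some $U_S$ with $\nu(S)\le q$. Apply Lemma~\ref{lem:tan} to these sets with $d=p$, $\eta=\gamma^{1/3}$ and $K=\gamma^{-1/6}$. There are at most $(p+1)^q$ such sets $S$, so we can take $e^{H_q}=(p+1)^q(9p/\eta)^q$. This bound allows centres from a fixed finite grid, which makes the construction measurable in the $U_j$. Divide $\tilde X$ by a power of two to obtain $x$ with $1\le\|x\|<2$, and put $V_1=\cT(x)$. We claim that, except with probability $7\kappa^{-4}$,
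\begin{equation}\label{eq:V}
\dim V_1\le3\nu(O),\qquad \dist(g_v,V_1)\le\theta\quad\text{for all }v\in\cR .
\end{equation}

Let $\mu=\sum_{v\in\cR}\zeta_vg_v$, so that $\|\mu\|\le\kappa^2$. Locality gives $\|g_v\|\ge\kappa^{-2}$. Conditioning on all amplitudes but one shows that $\|\mu\|>2\kappa^{-7}$ except with probability $4\kappa^{-4}$. Moreover, $\|X'\|\le\kappa^4$ except with probability $\kappa^{-4}$. On these events,
\[
\|x-a\mu\|\le\poly\gamma\le\eta^2/p^3
\]
for some $a\in\delta2^{\mathbb Z}\cap[\kappa^{-2}/2,\,2\kappa^7]$. This deterministic set has at most $\kappa^2$ elements.

As $\|w_v\|\le\kappa^2$, the vector $a\mu$ is a combination of the $g_j$, $j\in O$, with coefficients bounded by $\poly$. So $\dist(x,\cM_{\nu(O)})\le\poly\gamma\le\eta/p$, and Lemma~\ref{lem:tan}(a) gives
\[
\dim V_1\le\nu(O)\,\frac{\log(\poly/\eta)}{\log(\eta^{-1/2}/\poly)}\le3\nu(O).
\]
For each possible $a$ and each $v\in\cR$, fix the other amplitudes and let $c(s)=a\mu$ at $\zeta_v=2s-1$. Then $c'=2ag_v$. Apply Lemma~\ref{lem:tan}(b) with $\beta=\kappa^{-8}$. The density of $s$ is at most $2\kappa$ and there are at most $\kappa^3$ pairs $(a,v)$, so the exceptional probability is at most $2\kappa^{-4}$. Otherwise $\dist(g_v,V_1)\le\poly\gamma^{1/12}\le\theta$. This proves \eqref{eq:V}. The total failure probability is at most $2\kappa^{-3}+7\kappa^{-4}\le\kappa^{-2}$, and no further failure events occur below.

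\paragraph{Step 2: the exceptional set.}
Under $\mathbb P_\rho$, let $W$ be a random set containing each observed node independently with probability $\rho$. Call a unit vector $w\in\R^p$ with at most $h$ non-zero entries \emph{masked} if
\[
\mathbb P_{2/M}\bigl(\dist(Gw,U_W)\le\kappa^{-2}\bigr)>1/2 .
\]
Take a maximal family of masked vectors with disjoint supports, and let $q\le p$ be its size. The images of these vectors under $G$ have Gram matrix at least $\kappa^{-2}I$. If $q'$ of the images are within $\kappa^{-2}$ of $U_W$, then \eqref{eq:gram} gives $q'-\dim U_W\le q'\kappa^{-2}<1$, so $q'\le\nu(W)$. Taking expectations yields $q/2\le6pD/M$.

Let $\cB$ consist of the supports of this family and of the nodes with $\nu_j>M$. Then $|\cB|\le12hpD/M+3pD/M\le15hpD/M$. By maximality, no masked vector has support disjoint from $\cB$.

\paragraph{Step 3: from a subspace to nodes.}
Let $V$ be a subspace with orthonormal basis matrix $Q$, and let $P_j$ be the orthogonal projector onto $U_j$. Define
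\[
C_W=\theta^2I+\sum_{j\in W}P_j,\qquad F_W=I+Q^TC_W^{-1}Q,\qquad f(W)=\log\det F_W .
\]
The function $f$ decreases as $W$ grows, and $0\le f\le3\dim V\,\log(1/\theta)$. Define the influences
\[
I_j=\int_{1/M}^{2/M}\mathbb E_\rho\bigl[f(W\setminus\{j\})-f(W\cup\{j\})\bigr]\,d\rho\ \ge0 .
\]
The integrands sum to $-\frac{d}{d\rho}\mathbb E_\rho f$; this is the Margulis--Russo formula. Hence $\sum_jI_j\le3\dim V\,\log(1/\theta)$, and
\begin{equation}\label{eq:L}
\cL(V)=\Bigl\{j:\ \nu_j\le M,\ I_j\ge\frac{\log(1/\theta)}{2hM^h}\Bigr\}\quad\text{satisfies}\quad|\cL(V)|\le6hM^h\dim V .
\end{equation}

\emph{Claim.} Let $w$ be a unit vector whose support $S$ has at most $h$ elements and avoids $\cB$. If $\dist(Gw,V)\le2\kappa\theta$, then $\cL(V)$ meets $S$.

To prove this, let $y=Qa$ be the projection of $Gw$ onto $V$, so that $a^TF_Wa=\|y\|^2+y^TC_W^{-1}y$. The vector $y$ equals $\sum_{j\in S}w_jP_jg_j$ plus a remainder of norm at most $3\kappa\theta$. We have $u^TC_{W\cup S}^{-1}u\le\|u\|^2/\theta^2$ for all $u$, and $u^TC_{W\cup S}^{-1}u\le\|u\|^2$ for $u\in U_j$ with $j\in S$. The triangle inequality gives
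\[
a^TF_{W\cup S}\,a\le\poly .
\]
Since $w$ is not masked, for every $\rho\le2/M$ the event $\dist(Gw,U_W)>\kappa^{-2}$ has probability at least $1/2$. On this event $\dist(y,U_W)\ge\kappa^{-2}/2$. The matrix $C_{W\setminus S}$ acts as $\theta^2I$ on $U_W^\perp$, so
\[
a^TF_{W\setminus S}\,a\ge\kappa^{-4}\theta^{-2}/4 .
\]
For matrices $F\succeq F'\succ0$ and $a\ne0$, we have $\det F/\det F'\ge a^TFa/a^TF'a$, because all generalized eigenvalues are at least $1$. It follows that
\[
\mathbb E_\rho\bigl[f(W\setminus S)-f(W\cup S)\bigr]\ge\tfrac12\log(1/\theta).
\]
Telescope this difference by adding the elements of $S$ one at a time. The expected term for $j$ is the expectation of $f(W\setminus\{j\})-f(W\cup\{j\})$ given one particular configuration on $S\setminus\{j\}$. For $\rho\in[1/M,2/M]$, each configuration has probability at least $M^{-(h-1)}$. Integrating over $\rho$ gives $\sum_{j\in S}I_j\ge\frac12M^{-h}\log(1/\theta)$. All $j\in S$ have $\nu_j\le M$, so one of them belongs to $\cL(V)$. This proves the claim.

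\paragraph{Step 4: the list.}
Put $V_{i+1}=V_i+U_{\cL(V_i)}$ and return $\hat\cR=\cL(V_1)\cup\dots\cup\cL(V_h)$. Apart from the fixed parameters, this uses only the $U_j$ and $\tilde X$.

Let $v\in\cR$ with $O_v\cap\cB=\emptyset$. Suppose that part of $O_v$ is still unlisted before round $i$, and let $w$ be the restriction of $w_v$ to this part. Then $\|w\|\ge1/\kappa$. The vector $Gw$ is $g_v$ minus a combination of vectors $g_j$ with $U_j\subseteq V_i$. By \eqref{eq:good} and \eqref{eq:V},
\[
\dist(Gw,V_i)\le\theta+\poly\gamma\le2\theta .
\]
The claim applies to $w/\|w\|$, so round $i$ lists a new element of $O_v$. After $h$ rounds all elements are listed, which proves (i).

By \eqref{eq:L}, $\dim V_{i+1}\le7hM^{h+1}\dim V_i$. Summing the geometric series and using \eqref{eq:V},
\[
|\hat\cR|\le7hM^h\,(7hM^{h+1})^{h-1}\dim V_1\le3(7h)^hM^{h^2+h-1}\nu(O).
\]
This proves (ii). \qed

\end{document}
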